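# Optimal Newton Rates over Arbitrary Networks without Global Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a method for convex optimization over networks in which each agent pays only for its own function. An agent with a Lipschitz Hessian makes $O(\varepsilon^{-2/7})$ oracle calls, the optimal number for minimizing its function alone, whatever the graph and however its variables are coupled to those of its neighbors. The same holds with $O(\varepsilon^{-2/(3p+1)})$ calls at every order $p$, and with $O(n\log^2(1/\varepsilon))$ calls for a nonsmooth agent with $n$ variables. Neighbors agree to root-mean-square accuracy $\eta$ after $O(\eta^{-1}\log(1/\varepsilon))$ exchanges of one vector per edge. This bound involves no spectral gap, network diameter or Lagrange multiplier. Agreement on every edge costs another $O(\eta^{-1}\log m)$ rounds for $m$ agents, and we prove that this term is necessary. We also prove that, when agents own different variables, methods that call all second-order oracles in lockstep cannot beat the rate $k^{-3}$.

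## 1 Introduction

On convex functions with Lipschitz Hessian, the accelerated cubic-regularized Newton method converges at the rate $O(k^{-3})$ [2, 3]. The optimal rate is $O(k^{-7/2})$ [4–7]. The methods that attain it adapt a single step size, or a single stopping test, to the entire current step.

Uribe and Jadbabaie [1] obtained the $O(k^{-3})$ rate for the problem
$$\min_{x\in Q}\ f(x)\triangleq\sum_{i=1}^m f^i(x),\tag{1}$$
where agent $i$ knows only $f^i$ and exchanges vectors with its neighbors. They asked whether the optimal rate can be reached in this model, and identified the global line search as the obstacle. They also asked about higher orders and about the communication cost. Their communication bound, like the standard first-order bounds [8–10], grows with the condition number of the graph.

We show that no global coordination is needed for any of these questions. Our results cover a larger class than (1), in which neighbors may share only some of their variables. On that class the oracle bound is, to our knowledge, new even for centralized computation. An optimal Euclidean method applied in the product space makes $O(m^{1/7}\bar\varepsilon^{-2/7})$ calls per agent for an average error $\bar\varepsilon$, and we remove the factor $m^{1/7}$.

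One idea drives all our upper bounds. A large multiplier, a long Newton step or a long sequence of cuts creates a surplus in the optimality inequality. The edge or agent that observes the event spends this surplus on a more conservative parameter of its own, and nobody else has to be told.

Our *main contributions* are the following.

- **Amortized local solves.** An agent can answer any number of adaptively chosen local subproblems, in the averaged sense that splitting methods need, for the oracle cost of a single minimization. For nonsmooth functions we lose one logarithm.
- **Network-independent communication.** We analyze a version of ADMM in which each edge doubles its own penalty. Its round complexity depends on the objective accuracy and on the data only through a logarithm.
- **Lower bounds.** The dependence of the round complexity on the agreement tolerance and on the network size is tight, even against unbounded messages. Moreover, on the larger class the rate $k^{-7/2}$ is unattainable unless agents call their oracles at different times.

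Section 2 states the problem, the algorithm and the main results. Section 3 describes the local solvers. Sections 4–6 contain the proofs. Section 7 discusses related work and open problems, and Section 8 concludes.

**Notation:** Superscripts index agents. Norms are Euclidean, with the induced norms for derivatives. $\Pi_Q$ is the projection onto $Q$, and $\mathbb B(u,r)$ is the closed ball with center $u$ and radius $r$. We write $[t]_+=\max\{t,0\}$.

## 2 Problem Statement, Algorithm, and Main Result

Let $\mathcal G=(V,E)$ be a connected undirected graph on $m\ge2$ agents. Agent $i$ knows a set $Q^i\subset\mathbb R^{n_i}$ and has an oracle for a convex function $f^i$ on $Q^i$. For each incident edge $e$, it also knows an affine map $P^{e,i}$ into a Euclidean space attached to $e$. The problem is
$$F^*=\min\Big\{F(\mathbf x)\triangleq\sum_{i\in V}f^i(x^i)\ :\ x^i\in Q^i,\quad P^{e,i}x^i=P^{e,j}x^j\ \text{ for all } e=\{i,j\}\in E\Big\}.\tag{2}$$
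This includes network flow problems and sums of functions of overlapping groups of variables. Define the residual of an edge and the heterogeneity of the instance by
$$r_e(\mathbf x)=\|P^{e,i}x^i-P^{e,j}x^j\|,\qquad \Delta=F^*-\sum_{i\in V}\min_{Q^i}f^i\ \ge0 .$$

**Definition 2.1.** A point $\mathbf x\in\prod_iQ^i$ is an *$(\varepsilon,\eta)$-solution* if $F(\mathbf x)-F^*\le\varepsilon$ and $\max_e r_e(\mathbf x)\le\eta$.

**Assumption 2.2 (Bounded sets).** Each $Q^i$ is convex and compact, with diameter at most $D_i>0$. The maps are scaled so that $\|P^{e,i}x\|\le1$ on $Q^i$. Problem (2) is feasible.

**Assumption 2.3 (Oracles).** Each agent is of one of two kinds and knows its own constants.

- *Smooth of order $p_i\ge1$.* The derivative $\nabla^{p_i}f^i$ is $M_i$-Lipschitz on $Q^i$, with $M_i>0$. The oracle returns the derivatives of orders $0,\dots,p_i$ at a point of $Q^i$.
- *Nonsmooth.* At a point of $Q^i$, the oracle returns the value of $f^i$ and a subgradient of norm at most $G_i$.

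We do not assume that Lagrange multipliers exist. Problem (1) is the case $Q^i=Q\ni0$ and $P^{e,i}x=x/D$, where $D$ bounds the diameter of $Q$. The consensus error used in [1, 9] then equals $D(\sum_er_e^2)^{1/2}$.

We count oracle calls and communication rounds. Local problems that involve only known functions are assumed to be solved exactly. The network interacts with an agent through the following interface.

**Definition 2.4.** An *$\varepsilon$-responder* for $(f,Q)$ with horizon $T$ receives convex quadratics $\psi_1,\dots,\psi_T$ one at a time. Each may depend on the earlier answers. The responder answers $\psi_t$ with a point $v_t\in Q$, and guarantees that
$$f\Big(\frac1T\sum_{t=1}^Tv_t\Big)-f(u)+\frac1T\sum_{t=1}^T\langle\nabla\psi_t(v_t),v_t-u\rangle\le\varepsilon\qquad\text{for all }u\in Q.\tag{3}$$

Minimizing $f+\psi_t$ exactly in each round gives a $0$-responder, at the cost of $T$ minimizations. Section 3 constructs responders whose oracle cost does not depend on $T$.

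---

**Algorithm 1: ADMM with Edgewise Doubling**

**Input:** a horizon $T$ and error budgets $\varepsilon_i>0$ for $i\in V$ and $\varepsilon_e>0$ for $e\in E$.

1. Agent $i$ starts an $\varepsilon_i$-responder for $(f^i,Q^i)$.
2. Each edge $e=\{i,j\}$ sets $w_e=T\varepsilon_e/3$ and $\mu_e=\lambda_e^i=\lambda_e^j=0$. Both endpoints store this state.
3. **For** $t=1,\dots,T$:
   - Agent $i$ obtains the answer $v_t^i$ of its responder to
   $$\psi_t^i(v)=\sum_{e\ni i}\frac{w_e}2\|P^{e,i}v-\mu_e+\lambda_e^i\|^2 .$$
   - The endpoints of $e=\{i,j\}$ exchange $a=P^{e,i}v_t^i$ and $b=P^{e,j}v_t^j$. They set $\mu_e\leftarrow(a+b)/2$, $\lambda_e^i\leftarrow\lambda_e^i+(a-b)/2$ and $\lambda_e^j\leftarrow-\lambda_e^i$.
   - If $\|\lambda_e^i\|\ge2$, they double $w_e$ and reset $\mu_e=\lambda_e^i=\lambda_e^j=0$.

**Output:** $x^i=\frac1T\sum_tv_t^i$.

---

**Theorem 2.5 (Main Result).** *Let Assumptions 2.2 and 2.3 hold, let $T\ge1$, and put $\varepsilon=\sum_i\varepsilon_i+\sum_e\varepsilon_e$. Run Algorithm 1 with the responders of Section 3. Then*
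$$F(\mathbf x)+\frac13\sum_{e\in E}\varepsilon_e\,2^{Tr_e(\mathbf x)/6}\ \le\ F^*+\varepsilon.\tag{4}$$
*The number of oracle calls of agent $i$ is at most*
$$40p_i\Big\lceil3\Big(\frac{M_iD_i^{p_i+1}}{\varepsilon_i}\Big)^{\frac2{3p_i+1}}\Big\rceil\ \text{ if it is smooth},\qquad O\Big(n_i\log^2\Big(2+\frac{G_iD_i}{\varepsilon_i}\Big)\Big)\ \text{ if it is nonsmooth}.$$
*If $\varepsilon_e=\varepsilon/(2|E|)$ for all $e$, and $\Lambda=\log_2(8+6\Delta/\varepsilon)$, then $F(\mathbf x)-F^*\le\varepsilon$ and*
$$\Big(\frac1{|E|}\sum_er_e^2\Big)^{1/2}\le\frac{6\Lambda}T,\qquad\max_er_e\le\frac{6(\Lambda+\log_2|E|)}T.\tag{5}$$

*Proof sketch.* We add the inequalities (3) over the agents and regroup the penalty terms by edges. A period of constant penalty $w_e$ loses at most $w_e$. If it ends with a reset, it gains at least $3w_e$. The total gain of an edge is therefore exponential in its number of resets, while its accumulated disagreement is linear in that number. ∎

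The budgets can be chosen locally. With $\varepsilon_i=\bar\varepsilon/2$ and $\varepsilon_e=\bar\varepsilon/\max\{\deg i,\deg j\}$, the average error $(F(\mathbf x)-F^*)/m$ is at most $\bar\varepsilon$. A second-order agent then makes $O(1+(M_iD_i^3/\bar\varepsilon)^{2/7})$ calls without knowing $m$. The exponent $2/(3p+1)$ is optimal even when only one agent has a nonzero cost [7].

The next theorem shows that the other features of the result are necessary. In parts (a) and (b), an algorithm may know the graph and use unbounded messages and computation. The only restriction is that, after $T$ rounds, agent $i$ outputs a point of $Q^i$ that depends only on the data within distance $T$. Randomized algorithms with $\mathbb E F(\mathbf x)-F^*\le\varepsilon$ and $\max_e\mathbb E r_e\le\eta$ are included.

**Theorem 2.6 (Lower Bounds).**

**(a)** *On every graph of diameter greater than $T$, a $T$-round algorithm that finds $(\varepsilon,\eta)$-solutions has $\eta\ge1/(2T+2)$. This holds for consensus problems with $Q=[-1,1]$, $P^{e,i}x=x$, linear costs and $\Delta=0$.*

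**(b)** *Let $\eta=1/(2\ell)$ for an integer $\ell\ge1$. There are arbitrarily large graphs of maximum degree three on which finding $(\varepsilon,\eta)$-solutions of (2), even with zero costs, requires*
$$T>\frac1{4\eta}\log_2\Big(\frac23\eta|E|\Big)-2 .$$

**(c)** *Consider a randomized, possibly centralized, method that makes at most $N$ oracle calls of order $p$ in $k$ batches. The queries of a batch depend only on the answers to earlier batches. There is an instance of (2) on a path of $m=k+1$ agents, with $D_i\le3$, $M_i=O_p(1)$ and $n_i=O(k^2\log 2N)$, on which, with probability at least $0.9$,*
$$\max_er_e>\frac1{6m}\qquad\text{or}\qquad\frac{F(\mathbf x)-F^*}m\ge\frac1{(2k+2)^{p+1}} .$$

Part (b) matches (5) up to a constant when $\Delta=0$ and $|E|$ is large compared with $\eta^{-2}$. By part (c), a second-order method for (2) in which every agent calls its oracle in every iteration needs $\Omega(\bar\varepsilon^{-1/3})$ calls per agent. Algorithm 1 needs $O(\bar\varepsilon^{-2/7})$.

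Agreement between neighbors implies agreement across the network only after multiplying $\eta$ by $\operatorname{diam}\mathcal G$. When one common point is required and gradients are Lipschitz, restarts give the accelerated communication rate with the same oracle exponent.

**Corollary 2.7.** *In Problem (1), let all agents be smooth of order $p$. Suppose also that $f^i$ is convex with $L_i$-Lipschitz gradient on $\mathbb R^n$. Let $L=\sum_iL_i$, $M=\sum_iM_i$ and $\varepsilon\le LD^2/2$. Given a breadth-first spanning tree, the agents can find a common point $\hat x\in Q$ with $f(\hat x)-f^*\le\varepsilon$ using*
$$O\Big(\operatorname{diam}\mathcal G\,\sqrt{\tfrac{LD^2}\varepsilon}\,\log\tfrac{mLD^2}\varepsilon\Big)\ \text{rounds of vector messages}$$
*and $O_p\big((MD^{p+1}/\varepsilon)^{2/(3p+1)}+\log(LD^2/\varepsilon)\big)$ oracle calls per agent.*

## 3 Many Local Subproblems for the Price of One

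This section concerns one agent, so we drop its index.

Both responders answer a round by *playing* finitely many points $z_l\in Q$ with weights $h_l>0$ that sum to $1/T$. The answer $v_t$ is their weighted average. The total weight over all rounds is $1$. Write $y_l=\nabla\psi_t(z_l)$, where $t$ is the round in which $z_l$ is played.

For a convex quadratic $\psi$, the function $v\mapsto\langle\nabla\psi(v),v-u\rangle$ is convex. By Jensen's inequality, (3) follows from
$$f\Big(\sum_lh_lz_l\Big)-f(u)+\sum_lh_l\langle y_l,z_l-u\rangle\le\varepsilon\qquad\text{for all }u\in Q.\tag{6}$$
Below, $\psi$ denotes the quadratic of the current round. When the weight of that round is used up, the responder returns its answer and waits for the next quadratic.

### 3.1 A Regularized Newton Responder

The responder works in *phases*, with one Taylor model per phase. A phase may span many rounds, and a round may contain many phases.

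At the start of a phase, let $A$ be the total weight played so far and $x$ the weighted average of the points played so far. The phase has a center $c\in Q$ and a maximal weight $a>0$. Put $\alpha=a/(A+a)$ and $H=M\alpha^p$, and define on $Q$
$$g(v)=f(x)+\frac{f(x+\alpha(v-x))-f(x)}\alpha,\qquad \hat g(v)=\sum_{j=0}^p\frac{\nabla^jg(c)[v-c]^j}{j!}+\frac H{p+1}\|v-c\|^{p+1}.\tag{7}$$
One oracle call determines $\hat g$ up to an additive constant, which the algorithm does not use. For $p=2$, $\hat g$ is a cubic-regularized Newton model.

---

**Algorithm 2: Newton Responder**

Set $K=\lceil3(MD^{p+1}/\varepsilon)^{2/(3p+1)}\rceil$, $\kappa=\kappa_0=\varepsilon/(4D^2)$ and $A=0$. Choose any $x=c\in Q$.

**While** $A<1$, run one phase:

1. Let $a>0$ solve $(Ka)^{p+1}=(A+a)^p$. Set $\theta=DK^{-1/2}(\kappa/\kappa_0)^{1/p}$, $s=0$ and $Y=0$. Build $\hat g$ with one oracle call.
2. **Repeat** the following steps **until** $\rho\ge\theta$, or $s=a$, or $A+s=1$.
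   - For $h\ge0$, define
   $$z(h)=\arg\min_{v\in Q}\Big\{(s+h)\hat g(v)+\langle Y,v\rangle+h\psi(v)+\frac\kappa2\|v-c\|^2\Big\}.$$
   - Let $h$ be the smaller of $a-s$ and the unused weight of the round. If $\|z(h)-c\|>2\theta$, reduce $h$ by bisection until $\theta\le\|z(h)-c\|\le2\theta$.
   - Play $z=z(h)$ with weight $h$. Set $s\leftarrow s+h$, $Y\leftarrow Y+h\nabla\psi(z)$ and $\rho=\|z-c\|$.
3. With one more oracle call, compute $\xi=s(\nabla g(z)-\nabla\hat g(z))-\kappa(z-c)$.
4. Set $c\leftarrow\Pi_Q(c-\xi/(8\kappa))$, and then $\kappa\leftarrow\kappa(1+\rho^2/(16D^2))$. Update $A$ and $x$.

---

The bisection uses neither the oracle nor the network.

**Theorem 3.1.** *For a smooth agent and every horizon $T$, Algorithm 2 is an $\varepsilon$-responder that makes at most $40pK$ oracle calls.*

### 3.2 A Cutting-Plane Responder

Let $B=GD$. If $\varepsilon\ge B$, minimizing $\psi_t$ over $Q$ already gives (3), so assume $\varepsilon<B$. After a translation and one oracle call, we may assume that $0\in Q$ and $f(0)=0$.

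The responder maintains outer approximations $U$ and $U'$ of the epigraphs of $f$ and of its conjugate, inside
$$U_0=\mathbb B(0,2D)\times[-B,4B],\qquad U_0'=\mathbb B(0,2G)\times[0,5B].$$
For a convex body $U\subseteq U_0$, its entropic barrier is
$$R_U(\omega)=\sup_\vartheta\Big\{\langle\vartheta,\omega\rangle-\ln\Big(\frac1{\operatorname{vol}U_0}\int_Ue^{\langle\vartheta,\omega'\rangle}d\omega'\Big)\Big\}.$$
Define $R_{U'}$ in the same way, relative to $U_0'$. Given a state $(s,X,Y,U,U',\kappa)$ and $h\ge0$, let
$$(z,\sigma)(h)=\arg\min_{z\in Q,\ \sigma}\ \{(s+h)\sigma+\langle Y,z\rangle+h\psi(z)+\kappa R_U(z,\sigma)\},\tag{8}$$
$$(\zeta,\tau)(h)=\arg\min_{\zeta,\ \tau}\ \{(s+h)\tau-\langle X+hz(h),\zeta\rangle+\kappa R_{U'}(\zeta,\tau)\}.\tag{9}$$
Put $\Gamma(h)=\sigma(h)+\tau(h)-\langle\zeta(h),z(h)\rangle$. The oracle is called only when this Fenchel–Young gap is nonpositive.

---

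**Algorithm 3: Cutting-Plane Responder**

Set $\delta=\varepsilon/(8B)$, $\Theta=(n+1)\ln(3/\delta)$, $\kappa_0=\varepsilon/(4\Theta)$ and $J=\lceil\log_2(1+B/\varepsilon)\rceil$. Stop as soon as the total weight played is $1$.

1. **For** epochs $j=0,\dots,J-1$, set $\kappa=2^j\kappa_0$, $U=U_0$, $U'=U_0'$, $s=0$ and $X=Y=0$. **Repeat** the following **until** the epoch has made $\lceil20\Theta\rceil$ calls.
   - If $\Gamma(0)\le0$, call the oracle at $v=z(0)$, obtaining $f(v)$ and a subgradient $f'(v)$. Intersect $U$ with $\{(z,\sigma):\sigma\ge f(v)+\langle f'(v),z-v\rangle\}$, and $U'$ with $\{(\zeta,\tau):\tau\ge\langle\zeta,v\rangle-f(v)\}$.
   - Otherwise, let $h$ be the unused weight of the round. If $\Gamma(h)<0$, replace $h$ by a root of $\Gamma$ in $(0,h)$. Play $z=z(h)$ with weight $h$. Set $s\leftarrow s+h$, $X\leftarrow X+hz$ and $Y\leftarrow Y+h\nabla\psi(z)$.
2. Spend all remaining weight on minimizers over $Q$ of the current $\psi$.

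---

**Theorem 3.2.** *For a nonsmooth agent and every horizon $T$, Algorithm 3 is an $\varepsilon$-responder that makes at most $1+J\lceil20\Theta\rceil=O(n\log^2(2+GD/\varepsilon))$ oracle calls.*

## 4 Proof of Theorem 2.5: Doubling the Penalty on Each Edge

We use Theorems 3.1 and 3.2, which are proved in Section 5 and give the oracle bounds directly.

Let $\mathbf u$ be an optimal point of (2). Fix $e=\{i,j\}$, and let $\nu=P^{e,i}u^i=P^{e,j}u^j$, so that $\|\nu\|\le1$. Let $(w,\mu,\lambda)=(w_e,\mu_e,\lambda_e^i)$ be the state before round $t$, and let $a,b$ be the two messages of that round. The contribution of $e$ to $\sum_i\langle\nabla\psi_t^i(v_t^i),v_t^i-u^i\rangle$ is
$$C_{e,t}=w\langle a-\mu+\lambda,a-\nu\rangle+w\langle b-\mu-\lambda,b-\nu\rangle .$$

**Lemma 4.1.** *For every edge $e$,*
$$\frac1T\sum_{t=1}^TC_{e,t}\ge\frac{\varepsilon_e}3\,2^{Tr_e(\mathbf x)/6}-\varepsilon_e .$$

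*Proof.* Let $\mu^+,\lambda^+$ be the updated values, before any reset. Then $a=\mu^++(\lambda^+-\lambda)$ and $b=\mu^+-(\lambda^+-\lambda)$. Substitution gives the usual ADMM inequality
$$\begin{aligned}C_{e,t}&=2w\langle\mu^+-\mu,\mu^+-\nu\rangle+2w\langle\lambda^+,\lambda^+-\lambda\rangle\\&\ge w\big(\|\mu^+-\nu\|^2-\|\mu-\nu\|^2+\|\lambda^+\|^2-\|\lambda\|^2\big).\end{aligned}$$
The resets divide the rounds into periods. Each period has constant $w$ and starts from $\mu=\lambda=0$. Its terms therefore sum to at least $w(\|\lambda_{\rm end}\|^2-1)$, where $\lambda_{\rm end}$ is its last multiplier.

This bound is at least $3w$ for a period that ends with a reset. It is at least $-w$ for the final, possibly empty, period. If there are $S$ resets, then
$$\sum_tC_{e,t}\ge\frac{T\varepsilon_e}3\big(3(2^S-1)-2^S\big)=\frac{T\varepsilon_e}3\big(2^{S+1}-3\big).$$

One round changes $\lambda$ by at most $1$ in norm, so $\|\lambda_{\rm end}\|\le3$ in every period. The sum of $a-b$ over a period is $2\lambda_{\rm end}$. Since the maps are affine,
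$$Tr_e(\mathbf x)=\Big\|\sum_t(a-b)\Big\|\le6(S+1).$$
Combining the two displays proves the lemma. ∎

*Proof of Theorem 2.5.* Adding (3) over the agents gives
$$F(\mathbf x)-F^*+\frac1T\sum_e\sum_tC_{e,t}\le\sum_i\varepsilon_i .$$
Lemma 4.1 now yields (4).

For uniform edge budgets, put $Z_e=2^{Tr_e/6}\ge1$. Since $F(\mathbf x)\ge F^*-\Delta$, inequality (4) gives
$$\frac1{|E|}\sum_eZ_e\le6+\frac{6\Delta}\varepsilon .$$
Bounding one term by the sum gives the second part of (5). The function $Z\mapsto\log_2^2(Z+2)$ is increasing and concave on $[1,\infty)$, so Jensen's inequality gives the first part. ∎

*Proof of Corollary 2.7.* Let $x^*$ solve (1). For $x\in Q$, smoothness and convexity give
$$\|\nabla f^i(x)-\nabla f^i(x^*)\|^2\le2L_i\big(f^i(x)-f^i(x^*)-\langle\nabla f^i(x^*),x-x^*\rangle\big).$$
By the Cauchy–Schwarz inequality and the optimality of $x^*$,
$$\sum_i\|\nabla f^i(x)-\nabla f^i(x^*)\|\le\sqrt{2L(f(x)-f^*)}.\tag{10}$$
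The tree computes a sum of vectors in $O(\operatorname{diam}\mathcal G)$ rounds. One projected gradient step gives a common point with error at most $LD^2/2$.

Suppose a common point $\hat x$ has error at most $\beta\le LD^2/2$. Replace $f^i$ by
$$\tilde f^i(x)=f^i(x)-\big\langle\nabla f^i(\hat x)-\tfrac1m\nabla f(\hat x),x\big\rangle .$$
This changes neither $f$ nor the constants $M_i$. By (10), $\sum_i\|\nabla\tilde f^i(x^*)-\frac1m\nabla f(x^*)\|\le2\sqrt{2L\beta}$. Linearizing each $\tilde f^i$ at $x^*$ then shows that the new instance has $\Delta\le2D\sqrt{2L\beta}$.

Run Algorithm 1 with $\varepsilon_i=\beta M_i/(16M)$ and $\varepsilon_e=\beta/(16|E|)$, and let $\bar x$ be the mean of the outputs. By (5), after $O(\operatorname{diam}\mathcal G\sqrt{LD^2/\beta}\log(mLD^2/\beta))$ rounds we have $\|\bar x-x^i\|\le\frac18\sqrt{\beta/(2L)}$ for all $i$. Let $\beta'=f(\bar x)-f^*$. Convexity, the identity $\sum_i(\bar x-x^i)=0$ and (10) give
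$$\beta'\le\frac\beta8+\sum_i\langle\nabla f^i(\bar x)-\nabla f^i(\hat x),\bar x-x^i\rangle\le\frac\beta8+\frac{\sqrt\beta}8\big(\sqrt{\beta'}+\sqrt\beta\big).$$
Hence $\beta'\le\beta/3$. Repeating until $\beta\le\varepsilon$ and summing the geometric series gives both bounds. ∎

## 5 Proof of Theorems 3.1 and 3.2: Oracle Complexity of the Responders

### 5.1 The Newton Responder

Within a phase, sums over $l$ range over the points played in that phase. A superscript $+$ marks the value of a variable after the phase.

**Lemma 5.1.** *On $Q$, we have $g\le f$. The function $d=\hat g-g$ is convex and nonnegative, with $d(c)=0$ and $\|\nabla d(v)\|\le2H\|v-c\|^p$. Moreover,*
$$(A+s)f(x^+)-Af(x)\le\sum_lh_lg(z_l).\tag{11}$$

*Proof.* By convexity, the difference quotient in (7) is nondecreasing in $\alpha$. Comparing with $\alpha=1$ gives $g\le f$.

Let $\bar z=s^{-1}\sum_lh_lz_l$. Then $x^+=x+\frac s{A+s}(\bar z-x)$ and $\frac s{A+s}\le\alpha$. The same monotonicity gives $(A+s)f(x^+)-Af(x)\le sg(\bar z)$. Since $g$ is convex, (11) follows.

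The derivative $\nabla^pg$ is $H$-Lipschitz. The Taylor remainder of $g$ therefore has gradient of norm at most $H\|v-c\|^p/p!$, which gives the bound on $\nabla d$. For $p\ge2$, the Hessian of the remainder has norm at most $H\|v-c\|^{p-1}/(p-1)!$. The Hessian of the regularizer is at least $H\|v-c\|^{p-1}I$, so $d$ is convex. For $p=1$, convexity of $d$ follows from the $H$-Lipschitz continuity of $\nabla g$. Finally, $d(c)=0$ and $\nabla d(c)=0$ imply $d\ge0$. ∎

In particular, $\hat g=g+d$ is convex on $Q$, so $z(h)$ is unique and continuous in $h$. With $s_l,Y_l$ denoting the values after $l$ steps of the phase, define
$$\Phi_l(v)=s_l\hat g(v)+\langle Y_l,v\rangle+\frac\kappa2\|v-c\|^2 .$$
The point $z_l$ minimizes $\Phi_l$ over $Q$, because $\Phi_l$ and the function defining $z_l$ have the same gradient at $z_l$.

Hence, before each step, $z(0)$ is either $c$ or the previous point of the phase. In both cases $\|z(0)-c\|<\theta$. By continuity, the bisection terminates with $h>0$. Every step ends a round or a phase, and every step has $\rho\le2\theta$.

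**Lemma 5.2.** *For every phase and every $u\in Q$,*
$$(A+s)f(x^+)-Af(x)-sf(u)+\sum_lh_l\langle y_l,z_l-u\rangle\le4\kappa\|c-u\|^2-4\kappa^+\|c^+-u\|^2 .$$

*Proof.* We have $\min_Q\Phi_0=0$ and
$$\min_Q\Phi_l=\Phi_l(z_l)\ge\min_Q\Phi_{l-1}+h_l\big(\hat g(z_l)+\langle y_l,z_l\rangle\big).$$
Let $z$ be the last point of the phase and $\Phi$ the last of these functions. Summing and using $g\le\hat g$ gives
$$\sum_lh_l\big(g(z_l)+\langle y_l,z_l\rangle\big)\le s\hat g(z)+\langle Y,z\rangle+\frac\kappa2\rho^2.\tag{12}$$
Next, $s\nabla g(z)+Y=\xi+\nabla\Phi(z)$ and $\langle\nabla\Phi(z),u-z\rangle\ge0$. Convexity of $g$ then gives
$$sg(u)+\langle Y,u\rangle\ge sg(z)+\langle Y,z\rangle+\langle\xi,u-z\rangle.\tag{13}$$

Let $\mathcal L$ be the left side of the lemma. Subtract (13) from (12), and use (11), $g(u)\le f(u)$ and $\xi=-s\nabla d(z)-\kappa(z-c)$. We obtain
$$\begin{aligned}\mathcal L&\le s\,d(z)+\frac\kappa2\rho^2+\langle\xi,z-u\rangle\\&=s\big(d(z)+\langle\nabla d(z),c-z\rangle\big)-\frac\kappa2\rho^2+\langle\xi,c-u\rangle\\&\le\langle\xi,c-u\rangle-\frac\kappa2\rho^2 .\end{aligned}$$
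The last step uses the convexity of $d$ and $d(c)=0$.

We now bound $\xi$. The choice of $a$ gives $sH\le aH=MK^{-(p+1)}$. Since $\rho\le2\theta$,
$$2sH\rho^{p-1}\le2^pMD^{p-1}K^{-(3p+1)/2}\Big(\frac\kappa{\kappa_0}\Big)^{(p-1)/p}\le\kappa .$$
The second inequality uses $\kappa\ge\kappa_0$, the definitions of $K$ and $\kappa_0$, and $3^{(3p+1)/2}\ge2^{p+2}$. Thus $\|\xi\|\le2sH\rho^p+\kappa\rho\le2\kappa\rho$.

The projection is nonexpansive, so
$$\langle\xi,c-u\rangle\le4\kappa\big(\|c-u\|^2-\|c^+-u\|^2\big)+\frac{\|\xi\|^2}{16\kappa}.$$
Therefore $\mathcal L\le4\kappa(\|c-u\|^2-\|c^+-u\|^2)-\kappa\rho^2/4$. The last term pays for the increase of $\kappa$, because $4(\kappa^+-\kappa)\|c^+-u\|^2\le\kappa\rho^2/4$. ∎

*Proof of Theorem 3.1.* We count the phases according to how they end.

Suppose a phase ends with $s=a$. By concavity,
$$(A+a)^{1/(p+1)}-A^{1/(p+1)}\ge\frac a{(p+1)(A+a)^{p/(p+1)}}=\frac1{(p+1)K}.$$
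The total weight never exceeds $1$, so there are at most $(p+1)K$ such phases.

Suppose a phase ends with $\rho\ge\theta$. The quantity $q=D^2/\theta^2$ starts at $K$, stays positive and never increases. In this phase $\theta\le\rho\le D$, so $\beta=1/(16q)\le1/16$. By Bernoulli's inequality,
$$q^+\le q(1+\beta)^{-2/p}\le q\Big(1-\frac\beta{1+\beta}\Big)^{1/p}\le q-\frac{q\beta}{p(1+\beta)}\le q-\frac1{17p}.$$
There are at most $17pK$ such phases.

Only the last phase can end in another way. There are thus at most $(18p+1)K+1\le20pK$ phases, each with two oracle calls. Summing Lemma 5.2 over the phases bounds the left side of (6) by $4\kappa_0D^2=\varepsilon$. ∎

### 5.2 The Cutting-Plane Responder

We use two published facts.

- The barrier $R_U$ is smooth and strictly convex on the interior of $U$. It tends to $+\infty$ at the boundary and is infinite elsewhere. An interior point $\omega$ is the mean of the density on $U$ proportional to $e^{\langle\nabla R_U(\omega),\cdot\rangle}$ [25].
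- A closed half-space that contains the mean of a log-concave density has probability at least $1/e$ [26].

**Lemma 5.3.** *The following hold for convex bodies $U\subseteq U_0$, and likewise for $U'\subseteq U_0'$.*

1. *$R_U\ge0$, and $R_U$ does not decrease when $U$ shrinks.*
2. *If $C\subseteq U$ is a convex body with centroid $\omega$, then $R_U(\omega)\le\ln(\operatorname{vol}U_0/\operatorname{vol}C)$.*
3. *Let $\omega$ be interior to $U$. If a convex body $\tilde U\subseteq U$ lies in a closed half-space whose interior does not contain $\omega$, then for all $\omega'$,*
$$R_{\tilde U}(\omega')\ge R_U(\omega)+\langle\nabla R_U(\omega),\omega'-\omega\rangle+0.4 .$$

*Proof.* Part 1 follows from the choice $\vartheta=0$ and the monotonicity of the integral. Part 2 follows from Jensen's inequality on $C$. For part 3, take $\vartheta=\nabla R_U(\omega)$, which attains the supremum defining $R_U(\omega)$. By the two facts, replacing $U$ by $\tilde U$ multiplies the integral by at most $1-1/e<e^{-0.4}$. ∎

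*Proof of Theorem 3.2.* We first identify sets that survive all cuts. Fix $u,\bar z\in Q$. Let $\bar\zeta=f'(\bar z)$ and
$$\bar\tau=\langle\bar\zeta,\bar z\rangle-f(\bar z)=\max_{v\in Q}\{\langle\bar\zeta,v\rangle-f(v)\}.$$
Then $|f(u)|\le B$ and $0\le\bar\tau\le2B$. Define
$$C=\mathbb B(u,\delta D)\times[f(u)+\delta B,\ f(u)+3\delta B],\qquad C'=\mathbb B(\bar\zeta,\delta G)\times[\bar\tau+\delta B,\ \bar\tau+3\delta B].$$
These sets lie in $U_0$ and $U_0'$. They satisfy every cut, because $\|f'(v)\|\le G$ and $\|v\|\le D$ on $Q$. Both volume ratios equal $(2/\delta)^n\cdot5/(2\delta)\le e^\Theta$. By Lemma 5.3, at all times,
$$R_U(u,f(u)+2\delta B)\le\Theta,\qquad R_{U'}(\bar\zeta,\bar\tau+2\delta B)\le\Theta.\tag{14}$$

In particular, (8) and (9) have finite values. By compactness and strict convexity, their minimizers are unique and continuous in $h$, so the required root of $\Gamma$ exists. As in Section 5.1, the minimizers used in a step are also the minimizers at $h=0$ for the updated state. Every step therefore ends a round or is followed by an oracle call. The algorithm thus terminates, and the bound on the number of calls holds by construction.

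Fix an epoch, and let $\Psi$ be the sum of the optimal values of (8) and (9) at $h=0$. Initially $\Psi\ge0$. We track how $\Psi$ changes.

*Playing a point.* Evaluate the old objectives at the new minimizers. This shows that playing $z_l$ increases $\Psi$ by at least
$$h_l\big(\sigma+\langle y_l,z_l\rangle+\tau-\langle\zeta,z_l\rangle\big)\ge h_l\langle y_l,z_l\rangle,$$
where the inequality uses $\Gamma(h_l)\ge0$.

*Calling the oracle.* At a call we have $\sigma+\tau\le\langle\zeta,v\rangle$. Hence either $\sigma\le f(v)$ or $\tau\le\langle\zeta,v\rangle-f(v)$. So one of the two minimizers is not interior to its new half-space. By part 3 of Lemma 5.3 and first-order optimality, the corresponding value increases by at least $0.4\kappa$. The other value does not decrease.

Suppose the epoch makes $k$ calls. Let $\bar z=X/s$ at its end, or any point of $Q$ if $s=0$. Evaluating (8) and (9) at the points in (14) gives
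$$\Psi\le sf(u)+\langle Y,u\rangle-sf(\bar z)+4s\delta B+2\kappa\Theta .$$
Comparing with the lower bound on $\Psi$, and using $4\delta B=\varepsilon/2$, we obtain
$$s\big(f(\bar z)-f(u)\big)+\sum_lh_l\langle y_l,z_l-u\rangle\le\frac{s\varepsilon}2+\kappa(2\Theta-0.4k).\tag{15}$$
The last term is at most $-6\kappa\Theta$ for a completed epoch, and at most $2\kappa\Theta$ for any epoch.

Sum (15) over the epochs and use the convexity of $f$. If the algorithm stops in epoch $j$, the left side of (6) is at most
$$\frac\varepsilon2+\kappa_0\Theta\big(2\cdot2^j-6(2^j-1)\big)\le\frac\varepsilon2+2\kappa_0\Theta=\varepsilon .$$
Otherwise all $J$ epochs are completed. Every later point satisfies $f(z_l)-f(u)\le B$ and $\langle y_l,z_l-u\rangle\le0$. The left side of (6) is then at most $\varepsilon/2-\frac32\varepsilon(2^J-1)+B\le\varepsilon$. ∎

## 6 Proof of Theorem 2.6: Limits of Local and Synchronous Methods

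**Part (a).** Choose agents $i,j$ at distance $T+1$. Consider the two instances with $f^i(x)=\pm2\varepsilon x$ and all other costs zero. We have $\mathbb Ex^i\le-1/2$ in one and $\mathbb Ex^i\ge1/2$ in the other. The value $\mathbb Ex^j$ is the same in both. In each instance $|\mathbb Ex^i-\mathbb Ex^j|\le(T+1)\eta$. Hence $1\le2(T+1)\eta$. ∎

**Part (b).** For each $\gamma\ge3$ there is a connected 3-regular graph of girth at least $\gamma$ on $N\le2^{\gamma+1}$ vertices [27]. Replace each of its edges by a path of $\ell$ edges. The resulting graph has girth at least $\gamma\ell$, and
$$|E|=\tfrac32N\ell\le3\ell2^\gamma,\qquad\sum_i(\deg i-2)=N .$$

Agent $i$ has one coordinate $x_e^i\in[-1,1]$ for each incident edge, which represents its outflow on $e$. The constraint on $e=\{i,j\}$ is $x_e^i=-x_e^j$. For an *inactive* agent, $Q^i$ is the whole cube. For an *active* agent, $Q^i$ also imposes $\sum_{e\ni i}x_e^i\ge\deg i-2$. All costs are zero.

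Suppose that $T\le\gamma\ell/2-2$. For an edge $e=\{i,j\}$, let $I_e$ be the instance whose active agents are those within distance $T+1$ of $i$. These agents induce a tree, since the girth is at least $2T+4$.

Orient this tree away from $i$, orient the edges that leave it outward, and orient the other edges arbitrarily. Send one unit of flow along each edge. Every active agent has at most one incoming edge, so $I_e$ is feasible.

Now run the algorithm with all agents active. The endpoints of any edge $e$ see the same data as in $I_e$. Their outputs therefore lie in their sets and satisfy $\mathbb E|x_e^i+x_e^j|\le\eta$. Summing over the graph gives
$$N\le\mathbb E\sum_i\sum_{e\ni i}x_e^i=\sum_{e=\{i,j\}}\mathbb E(x_e^i+x_e^j)\le\eta|E|=\tfrac34N,$$
which is a contradiction. So $T>\gamma\ell/2-2$. The claim follows from $\gamma\ge\log_2(|E|/(3\ell))$ and $\ell=1/(2\eta)$. ∎

**Part (c).** Let $m=k+1$ and $\delta=1/(6m)$. Agent $i$ has a variable $(a^i,b^i)\in\mathbb B(0,1)^2\subset\mathbb R^{2n}$, and the constraints are $b^{i-1}=a^i$. Draw independent uniform unit vectors $u_1,\dots,u_m\in\mathbb R^n$, and set
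$$f^1(a,b)=[1-\langle u_1,b\rangle-2\delta]_+^{p+1},\qquad f^i(a,b)=[\langle u_{i-1},a\rangle-\langle u_i,b\rangle-2\delta]_+^{p+1}\quad(i\ge2).$$
These functions are convex, with $M_i\le(p+1)!\,2^{(p+1)/2}$. Taking $b^i=a^{i+1}=u_i$ shows that $F^*=0$.

Consider a simulated oracle which, in batch $j$, answers truthfully for agents $i\le j$ and returns zeros for agents $i>j$. Under this oracle, the queries of batch $j$ are independent of $u_j,\dots,u_m$, and the output is independent of $u_m$.

For a fixed $\|a\|\le1$ and a uniform unit vector $u$, we have $\Pr(|\langle u,a\rangle|\ge\delta)\le2e^{-n\delta^2/2}$ [30]. Choose $n=O(m^2\log2N)$ so that $(4N+2)e^{-n\delta^2/2}\le0.1$. With probability at least $0.9$, two things then hold. First, every query to an agent $i>j$ in batch $j$ falls where $f^i$ vanishes locally. Second, the output satisfies $|\langle u_m,b^m\rangle|<\delta$. On this event, the true and simulated executions coincide.

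Suppose in addition that all residuals are at most $\delta$. At the output, the $m$ expressions inside the brackets sum to
$$1-\langle u_m,b^m\rangle+\sum_{i=2}^m\langle u_{i-1},a^i-b^{i-1}\rangle-2m\delta\ \ge\ 1-3m\delta=\tfrac12 .$$
Jensen's inequality gives $F(\mathbf x)/m\ge(2m)^{-(p+1)}$. Averaging over $u_1,\dots,u_m$ yields a fixed instance with the stated property. ∎

## 7 Discussion and Open Problems

**Related Work:** The method of [1] makes $O(\varepsilon^{-1/3})$ oracle calls per agent. Each of its iterations takes $\tilde O(\sqrt{\chi/\delta})$ rounds, where $\delta=O(\varepsilon^3)$ and $\chi$ is the condition number of the graph. For convex problems, Agafonov et al. [11] obtain $\tilde O(\sqrt{\chi/\varepsilon})$ rounds by exchanging Hessians. If Hessians may be aggregated globally, the optimal methods [5, 6] apply directly to (1), but on (2) they incur the factor $m^{1/7}$. Graph-independent *gradient* complexity is due to Lan, Ouyang and Zhou [10], building on communication sliding [9].

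Kamzolov, Gasnikov and Dvurechensky [12] separate the oracle complexities of summands of the same order, up to logarithms, and ask for an optimal combination of different orders. Theorem 2.5 provides one on bounded sets, since increasing $T$ costs no oracle calls. For decomposable nonsmooth problems, the centralized method of Dong et al. [13] uses $\tilde O(\sum_in_i)$ calls in total. It also maintains two approximations of each component and queries only when they conflict. Our bound has one more logarithm in the accuracy, but it holds for each agent separately and needs no coordinator.

Sherman's area-convexity method [14] attains the rate $O(\log m/T)$ for $\ell_\infty$ residuals in box–simplex games, and is the closest precedent for (5). Network decompositions solve packing and covering programs in a logarithmic number of rounds with unbounded messages [15]. Adaptive ADMM penalties and local step sizes appear in [16–18], and agreement between neighbors is studied as a goal in its own right in [19]. We do not know of an earlier guarantee of the form (4). Without doubling, the proof of Lemma 4.1 gives only $\max_er_e=O(\sqrt{|E|(1+\Delta/\varepsilon)}/T)$. Doubling replaces this square root by a logarithm.

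**Origins of the techniques:** Algorithm 2 uses contracted objectives [20], convex regularized Taylor models [21] and the extragradient correction of [4]. Its update of $\kappa$ is a movement-based rule of the kind used in [22]. Inequality (12) is the be-the-leader argument [23]. Algorithm 3 combines the Fenchel game [24] with center-of-gravity cuts. The lower bounds adapt the high-girth argument of [28] and the hidden directions of [29].

**Remaining logarithms:** We have not shown that the factor $\log(\Delta/\varepsilon)$ in (5) is necessary. Parts (b) and (c) of Theorem 2.6 use agents with different variables, and we make no corresponding claim for Problem (1). It is also open whether Theorem 3.2 holds with a single logarithm.

**Local arithmetic and latency:** The subproblems of Algorithm 2 are standard regularized Newton steps. Algorithm 3 requires entropic barriers, and we have not analyzed an inexact implementation. Our bounds count each agent's oracle calls and not elapsed time. Theorem 2.6(c) shows that $\Omega(\bar\varepsilon^{-1/3})$ of the network's second-order calls may have to occur one after another.

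## 8 Conclusions

Optimal high-order oracle complexity does not require a distributed line search. Each agent can decide alone when to refresh its Taylor model, and each edge can decide alone how strongly to penalize disagreement. The number of rounds needed for neighbors to agree depends on the network only through the logarithm of its size, and this dependence cannot be removed for general couplings. For such couplings, methods that refresh all models together cannot improve on $k^{-3}$, while independent schedules attain $k^{-7/2}$.

## References

[1] C. A. Uribe and A. Jadbabaie. A distributed cubic-regularized Newton method for smooth convex optimization over networks. arXiv, July 2020.

[2] Y. Nesterov. Accelerating the cubic regularization of Newton's method on convex problems. *Math. Program.*, 2008.

[3] M. Baes. Estimate sequence methods: extensions and approximations. Technical report, ETH Zürich, 2009.

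[4] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

[5] D. Kovalev and A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. *NeurIPS*, 2022.

[6] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*, 2022.

[7] Y. Arjevani, O. Shamir and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*, 2019.

[8] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal convergence rates for convex distributed optimization in networks. *JMLR*, 2019.

[9] G. Lan, S. Lee and Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Program.*, 2020.

[10] G. Lan, Y. Ouyang and Y. Zhou. Graph topology invariant gradient and sampling complexity for decentralized and stochastic optimization. *SIAM J. Optim.*, 2023.

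[11] A. Agafonov et al. Decentralized inexact cubic Newton method with consensus procedure. arXiv:2605.21169, 2026.

[12] D. Kamzolov, A. Gasnikov and P. Dvurechensky. On the optimal combination of tensor optimization methods. arXiv:2002.01004, 2020.

[13] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *NeurIPS*, 2022.

[14] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.

[15] F. Kuhn, T. Moscibroda and R. Wattenhofer. Local computation: lower and upper bounds. *J. ACM*, 2016.

[16] B. S. He, H. Yang and S. L. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *J. Optim. Theory Appl.*, 2000.

[17] C. Song, S. Yoon and V. Pavlovic. Fast ADMM algorithm for distributed optimization with adaptive penalty. arXiv:1506.08928, 2015.

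[18] X. Chen, I. Kuruzov and G. Scutari. A line-search-free method for adaptive decentralized optimization. arXiv:2605.00711, 2026.

[19] A. Koppel, B. M. Sadler and A. Ribeiro. Proximity without consensus in online multiagent optimization. *IEEE Trans. Signal Process.*, 2017.

[20] N. Doikov and Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.*, 2020.

[21] Y. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Math. Program.*, 2021.

[22] A. Ene, H. L. Nguyen and A. Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. *AAAI*, 2021.

[23] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.

[24] J.-K. Wang, J. Abernethy and K. Y. Levy. No-regret dynamics in the Fenchel game: a unified framework for algorithmic convex optimization. *Math. Program.*, 2024.

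[25] S. Bubeck and R. Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. *Math. Oper. Res.*, 2019.

[26] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[27] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 1963.

[28] N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.*, 1992.

[29] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

[30] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
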